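# SHARP BOUNDS ON THE PERTURBATIONS NEEDED TO ACCELERATE THE KRASNOSELSKII-MANN ITERATION, WITH APPLICATION TO DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for inertial and inexact Krasnoselskii-Mann iterations often require the added terms to be summable. We show that, in an infinite-dimensional Hilbert space, no deterministic choice of summable terms improves the worst-case rate $o(n^{-1/2})$ of the fixed point residual. We then determine how far summability must fail for a faster rate. Consider the nonexpansive mappings with a fixed point within distance 1 of the starting point, and the deterministic methods that guarantee $\|x_n-Tx_n\|\le Cn^{-p}$ for all $n\geq1$, with a fixed $C\ge168$. The least worst-case sum of the norms of the first $N$ perturbations is asymptotic to $\sqrt{\log\log N/\log(1/p)}$ if $1/2<p<1$, and to $\sqrt{2\log N/\log\log N}$ if $p=1$. The lower bounds already hold for Douglas-Rachford splitting applied to two affine subspaces.

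**MSC:** 47H09; 47H10; 47J26; 90C60

**Keywords:** Krasnoselskii-Mann iteration; inertial extrapolation; summable perturbations; lower bounds; Douglas-Rachford splitting

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We write $F(T)$ for its set of fixed points. The iteration of Krasnoselskii [1] and Mann [2] looks for a point of $F(T)$ through the steps

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad \lambda_n\in[0,1].\tag{1.1}$$

Combettes [3] showed that its weak convergence survives summable errors. Kanzow and Shehu [4] allowed the two coefficients to add up to less than one, and Maingé [5] studied an inertial version.

In 2020, Padcharoen, Kumam, Chaipunya and Shehu [6] combined these modifications in the scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\beta_nw_n+\delta_nTw_n+r_n.\end{cases}\tag{1.2}$$

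Here $x_1=x_0$, $0\le\alpha_n\le\alpha<1$, $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, $\beta_n,\delta_n\ge0$ and $\beta_n+\delta_n\le1$. When $F(T)\neq\emptyset$, they obtained boundedness and weak convergence under the following conditions:

(C1) $\sum\beta_n\delta_n=\infty$;

(C2) $\sum(1-\beta_n-\delta_n)<\infty$, $\sum\|r_n\|<\infty$ and $\sum\epsilon_n<\infty$.

They observed a gain from inertia in image recovery and left rates of convergence to future work. Since $r_n$ may be chosen on purpose, (1.2) leaves much room for attempts at acceleration. Summability also underlies the safeguarded Anderson acceleration of Zhang, O'Donoghue and Boyd [7] and the learned perturbations of Martin and Belgioioso [8].

For general nonexpansive mappings, the rates proved under such conditions do not go beyond $o(n^{-1/2})$ for the residual $\|x_n-Tx_n\|$. See Liang, Fadili and Peyré [9], Davis and Yin [10], Bravo, Cominetti and Pavez-Signé [11], and Cortild and Peypouquet [12]. The exponent $1/2$ is sharp for the unperturbed iteration [10], but this does not rule out a gain from well-chosen perturbations.

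Faster methods do exist. Halpern's iteration [13] has rate $O(1/n)$, by results of Sabach and Shtern [14] and Lieder [15], and the method of Boţ and Nguyen [16] has rate $o(1/n)$. Park and Ryu [17] proved that Lieder's worst-case bound is optimal among deterministic methods. Viewed as a perturbation of (1.1), Halpern's iteration has perturbations whose norms can add up to order $\log N$ in $N$ steps.

This leads to two questions. Is (C2) compatible with acceleration? If not, by how much must it fail? Let $D_N$ be the total distance of the first $N$ steps of a method from steps of the form (1.1), and put

$$\Phi_p(N):=\begin{cases}\sqrt{\dfrac{\log\log N}{\log(1/p)}}&\text{if }\ \tfrac12<p<1,\\[3mm] \sqrt{\dfrac{2\log N}{\log\log N}}&\text{if }\ p=1.\end{cases}\tag{1.3}$$

For deterministic methods, infinite-dimensional $H$ and $\operatorname{dist}(x_0,F(T))\le1$, we prove the following.

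1. Summable perturbations cannot improve the worst-case rate $o(n^{-1/2})$. This holds even if they are chosen adaptively and their sum depends on $T$ (Theorem 3.1).
2. A guarantee $\|x_n-Tx_n\|\le Cn^{-p}$ for all $n$, with $1/2<p\le1$, forces $D_N\ge(1-o(1))\Phi_p(N)$ in the worst case (Theorem 3.3).
3. This bound is attained, leading constant included, by a weakly convergent method with $C=168$ (Theorem 3.4).
4. Suppose that only one prescribed iterate $x_N$ matters and that $D_N\le\kappa$ is required. The best worst-case residual then has order $N^{-1/2}$ for $\kappa<1$ and order $N^{-1}$ for $\kappa>1$ (Theorem 3.6).

To our knowledge, this relation between the rate and the total size of the perturbations has not been determined before.

The lower bounds use the resisting oracle technique of Nemirovski [18] and signed cyclic shifts of the kind used in [17]. Direct sums of increasingly slow blocks also occur in [10]. The new point is that each block forces a definite amount of perturbation during its own interval of time. The upper bounds combine averages of an orbit, as in Baillon's ergodic theorem [19], with Browder's anchored contractions [20]. The sharp constant comes from an inequality for geometric weights, Lemma 2.6(b).

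## 2. Preliminaries

Fix a starting point $x_0\in H$. Let $\mathcal N$ be the class of nonexpansive mappings $T:H\to H$ that have a fixed point $x^*$ with $\|x_0-x^*\|\le1$. Other bounds on this distance are covered by scaling.

**Definition 2.1.** A *method* is a deterministic rule of the following kind. At step $n=0,1,\dots$ it names an iterate $x_n$ and finitely many trial points, possibly none, and then receives the values of $T$ at all these points. Apart from the prescribed $x_0$, the points may depend in any way on the values received at earlier steps. For a run of a method we put

$$\rho_n:=\|x_n-Tx_n\|,\qquad \rho_n^*:=\min_{i\le n}\rho_i,$$

$$d_n:=\min_{0\le\lambda\le1}\|x_{n+1}-(1-\lambda)x_n-\lambda Tx_n\|,\qquad D_N:=\sum_{n<N}d_n\quad(N\le\infty).$$

These quantities involve only the iterates, not the trial points. For every $x'\in F(T)$ we have

$$\|x_{n+1}-x'\|\le\|x_n-x'\|+d_n.\tag{2.1}$$

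A *Picard step* $x_{n+1}=Tx_n$ has $d_n=0$ and $\rho_{n+1}\le\rho_n$.

The first three lemmas are known.

**Lemma 2.2.** *Let $u=\sum_k\pi_kv_k$ be a finite convex combination in $H$, and let $V=\sum_k\pi_k\|v_k-u\|^2$. For all $x,y\in H$ and $\lambda\in\mathbb R$:*

(a) $\sum_k\pi_k\|v_k-y\|^2=\|u-y\|^2+V$;

(b) $V=\sum_{k<l}\pi_k\pi_l\|v_k-v_l\|^2$;

(c) $\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2$.

**Lemma 2.3** (see [15])**.** *If $x^*\in F(T)$, Halpern's iteration $y_{i+1}=\frac1{i+2}y_0+\frac{i+1}{i+2}Ty_i$ satisfies $\|y_i-Ty_i\|\le2\|y_0-x^*\|/(i+1)$.*

**Lemma 2.4** (Opial's lemma with demiclosedness, see [21])**.** *Suppose that $F(T)\ne\emptyset$, that $\|x_n-Tx_n\|\to0$, and that $\lim_n\|x_n-x'\|$ exists for every $x'\in F(T)$. Then $\{x_n\}$ converges weakly to a point of $F(T)$.*

All our lower bounds come from the next lemma.

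**Lemma 2.5.** *Let $H$ be infinite-dimensional and fix a method. Let $(a_k,m_k)$ be a finite or infinite sequence in which $a_k>0$, $\sum a_k^2\le1$, and each $m_k$ is a positive even integer. Then there is an affine isometry $T\in\mathcal N$ such that, for all $k$ and all integers $1\le n\le n'$,*

$$D_{n'}-D_n+\frac{m_k}2\rho^*_{n'}\ \ge\ a_k\Big(1-\frac{4n}{m_k}\Big)-(1+D_n)\frac{\sqrt{n'-n}}{2n}.\tag{2.2}$$

*Proof.* After a translation we may assume that $x_0=0$.

*Step 1: the mapping.* Let $\{e_{k,i}:1\le i\le m_k\}$ be an orthonormal family, to be chosen in Step 2, and write $\xi_{k,i}=\langle x,e_{k,i}\rangle$. Define the closed affine subspaces

$$\begin{aligned}U_1&=\{x:\ \xi_{k,1}=a_k/\sqrt{m_k},\ \ \xi_{k,2i}=\xi_{k,2i+1}\ \text{ for all }k\text{ and }1\le i<m_k/2\},\\ U_2&=\{x:\ \xi_{k,2i-1}=\xi_{k,2i}\ \text{ for all }k\text{ and }1\le i\le m_k/2\}.\end{aligned}$$

Let $R_1,R_2$ be the reflections in $U_1,U_2$, and let $T=R_1R_2$. Each reflection swaps the pairs of coordinates that are equated in its definition. In addition, $R_1$ replaces $\xi_{k,1}$ by $2a_k/\sqrt{m_k}-\xi_{k,1}$. The point

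$$x^*=\sum_{k,i}a_km_k^{-1/2}e_{k,i}$$

lies in $U_1\cap U_2$ and has norm at most 1. Hence $T\in\mathcal N$.

*Step 2: the orthonormal family.* If $x$ is orthogonal to all $e_{k,i}$ with $i>2n$, then $R_1x$, $R_2x$ and $Tx$ are determined by $x$ and the vectors $e_{k,i}$ with $i\le2n+2$.

Take mutually orthogonal infinite-dimensional closed subspaces $H_0,H_1,\dots$ of $H$. After the method has named its points at step $n$, choose all the required vectors $e_{k,2n+1},e_{k,2n+2}$ as an orthonormal family in $H_n$, orthogonal to the finitely many points named so far. Vectors chosen later will also be orthogonal to these points. The values of $T$ at these points are therefore already determined, and the run can continue. The resulting family satisfies

$$\langle x_l,e_{k,i}\rangle=0\qquad\text{whenever } i>2l.\tag{2.3}$$

*Step 3: one block.* Fix $k$ and drop it from the notation. Let $\zeta_l\in\mathbb R^m$ be the coordinate vector of $x_l-x^*$ along $e_1,\dots,e_m$. The corresponding vector of $Tx_l-x^*$ is $S\zeta_l$, where $S$ is the orthogonal map

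$$e_1\mapsto e_3\mapsto\cdots\mapsto e_{m-1}\mapsto e_m\mapsto e_{m-2}\mapsto\cdots\mapsto e_2\mapsto-e_1.$$

Since $S^m=-I$, we have $2\|\zeta\|=\|\zeta-S^m\zeta\|\le m\|\zeta-S\zeta\|$. Thus

$$\|\zeta_l\|\le\frac m2\rho_l.\tag{2.4}$$

Define $v\in\mathbb R^m$ by

$$v_i=\frac1{\sqrt m}\min\Big\{1,\frac{\max\{i-2n,0\}}{2n}\Big\}.$$

Then $\|v\|\le1$ and $v_1=v_2=0$. As $S$ moves each index by at most 2, every coordinate of $v-Sv$ has modulus at most $1/(n\sqrt m)$. Hence $\|v-Sv\|\le1/n$. By (2.3),

$$\|\zeta_l\|\ge\langle-\zeta_l,v\rangle=\frac a{\sqrt m}\sum_iv_i\ge a\Big(1-\frac{4n}m\Big)\qquad(l\le n).\tag{2.5}$$

*Step 4: later iterates.* Put $G=(I+S)/2$. Lemma 2.2(c) gives, for all $\zeta$ and $\lambda$,

$$\|(1-\lambda)\zeta+\lambda S\zeta\|^2\ge\|\zeta\|^2-\tfrac14\|\zeta-S\zeta\|^2=\|G\zeta\|^2.$$

The vector $\zeta_{l+1}$ lies within $d_l$ of $(1-\lambda)\zeta_l+\lambda S\zeta_l$ for some $\lambda$. Since $G$ commutes with $S$ and $\|G\|\le1$, it follows that $\|G^s\zeta_{l+1}\|\ge\|G^{s+1}\zeta_l\|-d_l$ for every integer $s\ge0$. Consequently,

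$$\|\zeta_{n+s}\|\ge\|G^s\zeta_n\|-(D_{n+s}-D_n).\tag{2.6}$$

The operator $P=(G^s)^*G^s$ satisfies $0\le P\le I$, so

$$\|v-Pv\|^2\le\langle v,v-Pv\rangle=\|v\|^2-\|G^sv\|^2=\frac14\sum_{i<s}\|G^i(v-Sv)\|^2\le\frac s{4n^2}.$$

Also $\|\zeta_n\|\le1+D_n$ by (2.1). Together with (2.5), this gives

$$\|G^s\zeta_n\|\ge\langle-G^s\zeta_n,G^sv\rangle=\langle-\zeta_n,Pv\rangle\ge a\Big(1-\frac{4n}m\Big)-(1+D_n)\frac{\sqrt s}{2n}.\tag{2.7}$$

By (2.5)–(2.7), for every $l\le n'$ the number $\|\zeta_l\|+D_{n'}-D_n$ is at least the right side of (2.2). Now apply (2.4) at an index $l\le n'$ with $\rho_l=\rho^*_{n'}$. ∎

The upper bounds rest on the following construction. Let $x^*\in F(T)$, and let $\mathbb B$ be the closed unit ball centred at $x^*$. This ball is invariant under $T$. Given $z_0\in\mathbb B$, an integer $n$ and a real number $t$ with $2\le t\le n/2$, put

$$z_i=T^iz_0,\qquad h=\frac tn,\qquad q=1-h,\qquad Q=q^{n+1},\qquad\pi_k=\frac{hq^k}{1-Q}\quad(0\le k\le n).$$

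The weights $\pi_k$ add up to one. Define

$$u=\sum_{k=0}^n\pi_kz_{n-k},\qquad V=\sum_{k=0}^n\pi_k\|z_{n-k}-u\|^2,\qquad W=V+5e^{-t}.\tag{2.8}$$

**Lemma 2.6.** *With this notation, the following hold:*

(a) $\|u-x^*\|^2\le\|z_0-x^*\|^2-V$, *and in particular* $V\le1$;

(b) $\|z_n-u\|^2\le W$;

(c) $(1-h)\|u-Ty\|^2\le\|u-y\|^2+hW$ *for all* $y\in\mathbb B$.

*Proof.* Note that $Q\le e^{-t}\le e^{-2}$, so $4Q/(1-Q)\le5e^{-t}$. Part (a) follows from Lemma 2.2(a) with $y=x^*$.

(b) Put $f_s=\|z_n-z_{n-s}\|^2$, so that $0\le f_s\le4$ and $f_0=0$. Since $T^k$ is nonexpansive, $\|z_{n-k}-z_{n-k-s}\|^2\ge f_s$ for $0\le k\le n-s$. Moreover,

$$\sum_{k=0}^{n-s}\pi_k\pi_{k+s}=\pi_s\,\frac{1-q^{2(n-s+1)}}{(1+q)(1-Q)}\ge\frac12(\pi_s-Q\pi_{n-s}),$$

because $\pi_sq^{2(n-s+1)}=qQ\pi_{n-s}$. Parts (b) and (a) of Lemma 2.2 now yield

$$2V\ge\sum_{s=0}^n\pi_sf_s-4Q=\|z_n-u\|^2+V-4Q.$$

(c) This is a weighted form of a standard estimate in nonlinear ergodic theory. Lemma 2.2(a) gives

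$$\begin{aligned}\|u-y\|^2+V&\ge\sum_{k=1}^n\pi_k\|z_{n-k+1}-Ty\|^2=q\sum_{k=0}^{n-1}\pi_k\|z_{n-k}-Ty\|^2\\&\ge q\big(\|u-Ty\|^2+V\big)-4q\pi_n.\end{aligned}$$

It remains to note that $q\pi_n=hQ/(1-Q)$. ∎

By (a) and (b), the squared length of a move from $z_n$ to $u$ is at most the decrease in squared distance to $x^*$ from $z_0$ to $u$, up to $5e^{-t}$. The next lemma makes this move gradually, which keeps the residual under control.

**Lemma 2.7.** *In the same setting, let $0<\gamma\le1/2$, let $L\ge1$ be an integer, and define*

$$y_0=z_n,\qquad y_{i+1}=\gamma u+(1-\gamma)Ty_i.\tag{2.9}$$

*Put $E=(1-\gamma)^L$ and $c=\sum_{i<L}\|y_{i+1}-Ty_i\|$. Then:*

(a) $\|z_0-x^*\|^2-\|y_L-x^*\|^2\ge(1-E)V+Ec^2/(\gamma L)$;

(b) $\|y_i-Ty_i\|\le(1-\gamma)^i\|z_0-Tz_0\|+4\gamma$ *for all* $i$;

(c) *if $\gamma=t^5/n$ and $L=\lceil n/t^4\rceil$, then $E\le e^{-t}$, $c\le(1+2/t)\sqrt W$, and the term $4\gamma$ in* (b) *can be replaced by $4\gamma\sqrt W$.*

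*Proof.* All the points involved lie in $\mathbb B$. Put $b_i=\|u-Ty_i\|\le2$, so that $c=\gamma\sum_{i<L}b_i$.

(a) Lemma 2.2(c) gives

$$\|y_{i+1}-x^*\|^2\le\gamma\|u-x^*\|^2+(1-\gamma)\|y_i-x^*\|^2-\gamma(1-\gamma)b_i^2.$$

Iterating, we obtain

$$\|y_L-x^*\|^2\le(1-E)\|u-x^*\|^2+E\|z_0-x^*\|^2-E\gamma\sum_{i<L}b_i^2.$$

Now use Lemma 2.6(a) and $c^2\le\gamma^2L\sum_{i<L}b_i^2$.

(b) The map $y\mapsto\gamma u+(1-\gamma)Ty$ is a $(1-\gamma)$-contraction of $\mathbb B$. Hence

$$\|y_i-y_{i+1}\|\le(1-\gamma)^i\big(\|y_0-Ty_0\|+\gamma b_0\big).$$

Since $\|y_0-Ty_0\|\le\|z_0-Tz_0\|$, we get

$$\|y_i-Ty_i\|\le(1-\gamma)^i\|z_0-Tz_0\|+\gamma(b_0+b_i).\tag{2.10}$$

(c) Here $t\le\gamma L\le t+1$, so $E\le e^{-t}$. Let $\bar y\in\mathbb B$ be the fixed point of the contraction, and let $\bar b=\|u-T\bar y\|$. Then $\|u-\bar y\|=(1-\gamma)\bar b$, and Lemma 2.6(c) gives

$$(2\gamma-\gamma^2-h)\bar b^2\le hW.$$

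As $\gamma\le1/2$ and $h=\gamma/t^4\le\gamma/2$, we obtain $\bar b\le\sqrt W/t^2$. By Lemma 2.6(b), $\|y_0-\bar y\|\le\sqrt W+\bar b$. Therefore

$$b_i\le\bar b+\|y_i-\bar y\|\le\bar b+(1-\gamma)^i(\sqrt W+\bar b)\le2\sqrt W.$$

Inserting this in (2.10) gives the improved residual bound. Summing the middle estimate gives

$$c\le(t+2)\bar b+\sqrt W\le(1+2/t)\sqrt W.\qquad∎$$

## 3. Main Results

We begin with summable perturbations.

**Theorem 3.1.** *Let $H$ be infinite-dimensional and let $0<\omega_n\to\infty$. For every method there is an affine isometry $T\in\mathcal N$ for which*

$$D_\infty=\infty\qquad\text{or}\qquad\limsup_{n\to\infty}\omega_n\sqrt n\,\rho_n^*=\infty.$$

*Proof.* Choose positive integers $s_k$ inductively, so large that the numbers $n_k=k^2s_k$ and $n_k'=n_k+s_k^2$ satisfy $n_{k+1}\ge n_k'$ and $\omega_{n_k'}\ge k^4$. Apply Lemma 2.5 with $a_k=1/(2k)$ and $m_k=8n_k$.

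Suppose that $D_\infty<\infty$ and that $\omega_n\sqrt n\,\rho_n^*\le M$ for all $n$. Then

$$\frac{m_k}2\rho^*_{n_k'}\le\frac{4k^2s_kM}{k^4s_k}=\frac{4M}{k^2},$$

and (2.2) gives

$$D_{n_k'}-D_{n_k}\ge\frac1{4k}-\frac{4M}{k^2}-\frac{1+D_\infty}{2k^2}.$$

The intervals $[n_k,n_k')$ are disjoint. Summing over $k$ gives $D_\infty=\infty$, a contradiction. ∎

This determines the worst-case rate of the scheme in [6].

**Corollary 3.2.** *In (1.2), let $\alpha_n$ be chosen deterministically from $Tw_1,\dots,Tw_{n-1}$, and let $\beta_n,\delta_n,r_n$ be chosen deterministically from $Tw_1,\dots,Tw_n$. Suppose that* (C1) *and* (C2) *hold for each $T\in\mathcal N$.*

(i) *If $\inf_n\beta_n\delta_n>0$, then $\rho_n^*=o(n^{-1/2})$.*

(ii) *If $H$ is infinite-dimensional and $0<\omega_n\to\infty$, then $\limsup_n\omega_n\sqrt n\,\rho_n^*=\infty$ for some $T\in\mathcal N$.*

*Proof.* The scheme is a method with iterates $x_n$ and trial points $w_n$. Since $\|w_n-x_n\|\le\epsilon_n$,

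$$d_n\le\|x_{n+1}-(1-\delta_n)x_n-\delta_nTx_n\|\le\eta_n:=\epsilon_n+(1-\beta_n-\delta_n)\|w_n\|+\|r_n\|.\tag{3.1}$$

The iterates are bounded by [6, Theorem 3.1(i)], so $\sum\eta_n<\infty$. Thus (ii) follows from Theorem 3.1.

For (i), boundedness, (3.1) and Lemma 2.2(c) give

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\beta_n\delta_n\rho_n^2+O(\eta_n).$$

Hence $\sum\rho_n^2<\infty$, and $n(\rho_n^*)^2\le2\sum_{i\ge n/2}\rho_i^2\to0$. ∎

Next we measure how fast $D_N$ must grow for an accelerated method.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $1/2<p\le1$ and $C\ge1$. Suppose that a method satisfies $\rho_n^*\le Cn^{-p}$ for all $n\ge1$ and all affine isometries $T\in\mathcal N$. Then, with the supremum taken over these mappings,*

$$\sup_TD_N\ge(1-o(1))\,\Phi_p(N)\qquad(N\to\infty).$$

*The term $o(1)$ depends only on $p$ and $C$.*

*Proof.* Fix an integer $\ell\ge4$ and put $\sigma=1-1/(2p)>0$. For an integer $K\ge2$ define

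$$M=2C\ell^2\sqrt K,\qquad n_1=\big\lceil(2\ell KM)^{1/\sigma}\big\rceil,\qquad n_{k+1}=\big\lceil(Mn_k)^{1/p}\big\rceil.$$

Apply Lemma 2.5 with $a_k=K^{-1/2}$ and $m_k=4\ell n_k$ for $1\le k\le K$. We claim that

$$D_{n_{K+1}}\ge(1-3/\ell)\sqrt K.\tag{3.2}$$

We may assume that $D_{n_{K+1}}\le\sqrt K$. The assumed rate gives

$$\frac{m_k}2\rho^*_{n_{k+1}}\le\frac{2\ell n_kC}{Mn_k}=\frac1{\ell\sqrt K}.$$

Since $n_{k+1}\le(2Mn_k)^{1/p}$ and $1/(2p)<1$, we also have

$$(1+D_{n_k})\frac{\sqrt{n_{k+1}}}{2n_k}\le2\sqrt K\,Mn_k^{-\sigma}\le\frac1{\ell\sqrt K}.$$

So (2.2) yields $D_{n_{k+1}}-D_{n_k}\ge(1-3/\ell)/\sqrt K$. Summing over $k$ proves (3.2).

Now let $K\to\infty$. We have $\log n_1=O(\log K)$, $\log(2M)=\frac12\log K+O(1)$, and

$$\log n_{k+1}\le p^{-1}\big(\log n_k+\log(2M)\big).$$

If $p<1$, this gives $\log n_{K+1}=O(p^{-K}\log K)$, and hence

$$\log\log n_{K+1}\le(1+o(1))K\log(1/p).$$

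If $p=1$, it gives

$$\log n_{K+1}\le\big(\tfrac12+o(1)\big)K\log K.$$

In both cases, the choice $K=\lfloor(1-1/\ell)\Phi_p(N)^2\rfloor$ ensures $n_{K+1}\le N$ for all $N$ above a threshold depending only on $p$, $C$ and $\ell$. Since $\ell$ is arbitrary, the theorem follows from (3.2). ∎

This bound can be attained on the whole class $\mathcal N$, with a guarantee for every iterate.

**Theorem 3.4.** *Let $H$ be any real Hilbert space and let $1/2<p\le1$. There is a method without trial points such that, for every $T\in\mathcal N$:*

(i) *$\|x_n-Tx_n\|\le168\,n^{-p}$ for all $n\ge1$;*

(ii) *$D_N\le\sum_{n<N}\|x_{n+1}-Tx_n\|\le(1+o(1))\Phi_p(N)$, where the term $o(1)$ depends only on $p$;*

(iii) *$\{x_n\}$ converges weakly to a point of $F(T)$.*

*Proof.* The method starts with $n_1$ steps of Halpern's iteration and then works in stages. Stage $j$ runs from time $n_j$ to a time $n_{j+1}\ge3n_j$ and uses a parameter $t_j$. With $n=n_j$, $t=t_j$ and $z_0=x_n$, it has three parts.

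1. Take $n$ Picard steps, and compute $u$, $V_j=V$ and $W_j=W$ from (2.8).
2. Take $L\le n$ steps of (2.9).
3. Take Picard steps until time $n_{j+1}$.

A *regular* stage uses $\gamma=t^5/n$ and $L=\lceil n/t^4\rceil$. An *exceptional* stage uses $\gamma=2/n$ and $L=n$.

If $p<1$, choose $n_1\ge2\cdot10^5$ so large that $(n/\log^5n)^{1/p}\ge3n$ for all $n\ge n_1$. Every stage is regular, and

$$t_j=\log n_j,\qquad n_{j+1}=\big\lceil(n_j/t_j^5)^{1/p}\big\rceil.$$

If $p=1$, take $n_1=2\cdot10^5$ and $t_j=10+2\log j$. After part 1 of stage $j$, compute $\theta_j=t_j^5\sqrt{W_j}$.

- If $\theta_j\le1/3$, the stage is regular and $n_{j+1}=\lceil n_j/\theta_j\rceil$.
- If $\theta_j>1/3$, the stage is exceptional and $n_{j+1}=3n_j$.

For every $p$ we have $t_j\ge10+2\log j$ and $n_j\ge2t_j^5$. When $p=1$, the second inequality follows by induction from $(t_{j+1}/t_j)^5<3$. All iterates lie in $\mathbb B$, so Lemmas 2.6 and 2.7 apply in every stage.

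(i) Lemma 2.3 covers the indices up to $n_1$ and gives $\rho_{n_1}\le48n_1^{-p}$. Assume that $\rho_{n_j}\le48n_j^{-p}$. Lemma 2.7 bounds the residual at the end of part 2 of stage $j$ by

$$\begin{aligned}2e^{-t_j}+\frac{4t_j^5}{n_j}&\le\frac{6t_j^5}{n_j}\le\frac{12}{n_{j+1}^{p}}&&\text{if }p<1,\\ \frac{48e^{-t_j}+4\theta_j}{n_j}&\le\frac{5\theta_j}{n_j}\le\frac{10}{n_{j+1}}&&\text{if }p=1\text{ and the stage is regular},\\ \frac{48e^{-2}+8}{n_j}&\le\frac{16}{n_j}=\frac{48}{n_{j+1}}&&\text{if the stage is exceptional}.\end{aligned}$$

The second line uses $\theta_j\ge t_j^5e^{-t_j/2}\ge48e^{-t_j}$. Part 2 ends by time $3n_j$, and only Picard steps follow in this stage. Thus $\rho_i\le48n_{j+1}^{-p}\le48i^{-p}$ for $3n_j\le i\le n_{j+1}$, which also closes the induction.

In each of the three cases, the additive term used from Lemma 2.7 is at most $8n_j^{-p}$. Therefore $\rho_i\le56n_j^{-p}\le168\,i^{-p}$ for $n_j\le i\le3n_j$.

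(ii) Let $c_j$ be the sum of $\|x_{i+1}-Tx_i\|$ over stage $j$. Define $\Delta_j\geq0$ by

$$\Delta_j^2=\|x_{n_j}-x^*\|^2-\|x_{n_{j+1}}-x^*\|^2,\qquad\text{so that}\quad\sum_j\Delta_j^2\le1.$$

In every stage $E\le1/2$, so Lemma 2.7(a) gives $V_j\le2\Delta_j^2$. Hence

$$\sum_jW_j\le2+5e^{-10}\sum_jj^{-2}\le3.\tag{3.3}$$

In a regular stage, Lemma 2.7(a) and $V_j\le1$ give the sharper bound $W_j\le\Delta_j^2+6e^{-t_j}$. By Lemma 2.7(c),

$$c_j\le(1+2/t_j)\Delta_j+2/j.\tag{3.4}$$

In an exceptional stage, $\gamma L=2$ and $E\ge1/8$. By Lemma 2.7(a),

$$c_j\le4\Delta_j.\tag{3.5}$$

Exceptional stages occur only for $p=1$, and each has $W_j>1/(9t_j^{10})$. By (3.3), at most $27t_K^{10}=O(\log^{10}K)$ of the first $K$ stages are exceptional. Since $t_j\to\infty$, the Cauchy-Schwarz inequality gives, uniformly in $T$,

$$\sum_{j\le K}c_j\le\Big(\sum_{j\le K}(1+2/t_j)^2\Big)^{1/2}+O(\log^5K)=(1+o(1))\sqrt K.\tag{3.6}$$

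The initial Halpern steps add only a constant depending on $p$.

It remains to bound the index $K$ with $n_K\le N<n_{K+1}$. If $p<1$, then $\log n_{j+1}/\log n_j\to1/p$, so $\log\log n_K\sim K\log(1/p)$.

If $p=1$, then $n_{j+1}\ge n_j/\theta_j$ in both kinds of stage. The inequality of arithmetic and geometric means and (3.3) give

$$n_{J+1}\ge\prod_{j\le J}\frac1{t_j^5\sqrt{W_j}}\ge t_J^{-5J}\Big(\frac J3\Big)^{J/2}.$$

Taking $J=K-1$, we get $\log N\ge(\frac12-o(1))K\log K$.

In either case $K\le(1+o(1))\Phi_p(N)^2$, uniformly in $T$. Now (ii) follows from (3.6).

(iii) Let $x'\in F(T)$. The closed ball with centre $x'$ and radius $\|x_{n_j}-x'\|$ is convex and invariant under $T$, so it contains all later iterates. In particular, $\|x_{n_j}-x'\|$ is nonincreasing in $j$. By (2.1),

$$\|x_{n_{j+1}}-x'\|-c_j\le\|x_i-x'\|\le\|x_{n_j}-x'\|\qquad(n_j\le i\le n_{j+1}).$$

Since $c_j\to0$ by (3.4) and (3.5), the limit of $\|x_i-x'\|$ exists. Lemma 2.4 and (i) finish the proof. ∎

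**Remark 3.5.** Apply Theorem 3.4 to $(I+T)/2$. Up to a shift of the index, this gives an instance of (1.2) with $\alpha_n=0$ and $\beta_n=\delta_n=1/2$. It has residual $O(n^{-p})$ and satisfies every hypothesis of [6, Theorem 3.1] except $\sum\|r_n\|<\infty$, which is replaced by

$$\sum_{n<N}\|r_n\|\le(1+o(1))\Phi_p(N).$$

By (3.1) and Theorem 3.3, in infinite dimension no deterministic instance of (1.2) with a uniform rate $O(n^{-p})$ has an asymptotically smaller worst-case sum $\sum_{n<N}\eta_n$.

The growth of $D_N$ comes from asking for the rate at all times. For one prescribed time a bounded budget suffices, and the threshold is the bound on the initial distance to $F(T)$.

**Theorem 3.6.** *Let $H$ be infinite-dimensional. Let $\mathcal E_N(\kappa)$ be the infimum of $\sup_{T\in\mathcal N}\rho_N$ over all methods with $\sup_{T\in\mathcal N}D_N\le\kappa$. As $N\to\infty$, up to positive factors depending only on $\kappa$,*

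$$\mathcal E_N(\kappa)\asymp N^{-1/2}\quad\text{if }0\le\kappa<1,\qquad\qquad\mathcal E_N(\kappa)\asymp N^{-1}\quad\text{if }\kappa>1.$$

*Proof.* Both lower bounds use Lemma 2.5 with a single block and $a_1=1$.

Let $\kappa<1$ and $\eta=(1-\kappa)/3$. For large $N$, take $n=\lceil\sqrt N/\eta\rceil\le N$, $n'=N$ and $m_1=2\lceil2n/\eta\rceil$. Then (2.2) gives $\kappa+m_1\rho_N^*/2\ge1-2\eta$. Hence $\rho_N^*\ge2\eta/m_1$, which has order $N^{-1/2}$.

Conversely, (1.1) with $\lambda_n=1/2$ has $D_N=0$. Its residuals are nonincreasing, and $\sum\rho_n^2\le4$ by Lemma 2.2(c). Hence $\rho_N\le2/\sqrt{N+1}$.

Now let $\kappa>1$. Taking $n=n'=N$ and $m_1=8N$ in (2.2) gives $\rho_N^*\ge1/(8N)$. This order is already known from [17].

For the upper bound, fix $t\ge2$ with $\sqrt{1+5e^{-t}}+5/t\le\kappa$. For large $N$, put $n=\lfloor N/2\rfloor$ and $L=\lfloor n/t^3\rfloor$. Take $n$ Picard steps from $z_0=x_0$, and move in one step to the point $u$ of (2.8). Then take $L$ Halpern steps from $y_0=u$, and finish with Picard steps. By Lemma 2.3, $\rho_N\le2/(L+1)\le2t^3/n$.

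The move to $u$ contributes at most $\sqrt W\le\sqrt{1+5e^{-t}}$ to $D_N$. Since $W\le2$ and $\|u-Ty_i\|\le2$, Lemma 2.6(c) gives

$$\|u-y_{i+1}\|^2\le\|u-Ty_i\|^2\le\|u-y_i\|^2+6h.$$

Hence $\|u-Ty_i\|^2\le6h(i+1)$, and the Halpern steps contribute at most

$$\sum_{i<L}\frac{\sqrt{6h(i+1)}}{i+2}\le2\sqrt{6hL}\le\frac5t.$$

Thus $D_N\le\kappa$. ∎

## 4. Application to the Douglas-Rachford splitting method

Let $A$ and $B$ be maximally monotone operators on $H$, and fix $\tau>0$. Write $J^A=(I+\tau A)^{-1}$ and $R^A=2J^A-I$, and likewise for $B$. The mapping $T=R^AR^B$ is nonexpansive, and $J^B$ maps $F(T)$ onto $(A+B)^{-1}(0)$; see [21]. Put

$$g(x):=J^A(2J^Bx-x)-J^Bx=\tfrac12(Tx-x).$$

The perturbed Douglas-Rachford method is

$$x_{n+1}=x_n+g(x_n)+r_n.\tag{4.1}$$

One might hope that the splitting structure, with access to each resolvent separately, makes acceleration cheaper. In the worst case it does not.

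**Theorem 4.1.** *Let $1/2<p\le1$, and consider the pairs $(A,B)$ with $R^AR^B\in\mathcal N$.*

(i) *There is a deterministic rule for $r_n$ in (4.1) such that, uniformly over these pairs,*

$$\|g(x_n)\|\le168\,n^{-p}\quad(n\ge1),\qquad\sum_{n<N}\|r_n\|\le(1+o(1))\Phi_p(N).$$

*The iterates converge weakly to a point $x$ with $J^Bx\in(A+B)^{-1}(0)$.*

(ii) *Let $H$ be infinite-dimensional. Theorems 3.1 and 3.3 remain true when $T$ ranges only over the mappings $R^AR^B\in\mathcal N$ for which $A$ and $B$ are normal cone operators of closed affine subspaces. This holds even if, at each named point $x$, the method receives $J^Ax$, $J^Bx$ and $J^A(2J^Bx-x)$.*

*Proof.* (i) Apply Theorem 3.4 to the nonexpansive mapping $I+g=(I+T)/2$, which has the same fixed points as $T$.

(ii) In the proof of Lemma 2.5, let $A$ and $B$ be the normal cone operators of $U_1$ and $U_2$. Then $R^A=R_1$ and $R^B=R_2$. Step 2 of that proof determines $R_1x$, $R_2x$ and $R_1R_2x$ as soon as $x$ is named, so it determines the three resolvent values as well. Lemma 2.5 therefore holds with this additional information. The proofs of Theorems 3.1 and 3.3 use only the mappings supplied by that lemma. ∎

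Since $D_N\le\sum_{n<N}\|r_n\|$ for (4.1), part (ii) shows that the bound on the perturbations in part (i) is asymptotically optimal in infinite dimension.

## 5. Conclusions

For deterministic methods in an infinite-dimensional Hilbert space, the summability conditions of the inertial modified Krasnoselskii-Mann iteration exclude any worst-case improvement on the rate $o(n^{-1/2})$. When the initial distance to $F(T)$ is at most 1, a rate $O(n^{-p})$ at all times, with $1/2<p\le1$, requires a total perturbation of $(1+o(1))\Phi_p(N)$, and this amount suffices. Even for the optimal rate $O(1/n)$, it is less than the square root of the logarithmic amount used by Halpern's iteration.

The methods of Theorem 3.4 serve to prove sharpness and have not been tuned for computation. The one for $p=1$ uses the bound on the initial distance. We have not treated randomized methods or the critical budget $\kappa=1$ in Theorem 3.6.
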